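# High Rollers and Risk Aversion: When Is a Parimutuel Equilibrium Unique?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When do the bettors' beliefs, budgets and attitudes to risk determine the odds in a parimutuel pool? We study a game with $n$ outcomes, $N$ atomic players and a continuum of diffuse players whose beliefs have a density and full support. Utilities are smooth, increasing and concave, and a fraction $\kappa<1$ of the pool is paid out. A pure-strategy equilibrium with money on every outcome exists if and only if $\kappa>1/n$. With two outcomes and any number of atomic players, it is unique if relative risk aversion is at most
$$\Gamma(\kappa)=\frac{\kappa^2}{2\kappa-1}\min\Big\{4,\ \frac{\kappa}{(1-\kappa)^2}\Big\},$$
and this bound is sharp for every $\kappa\in(1/2,1)$. For general $n$, a bound $\gamma$ on relative risk aversion guarantees uniqueness for all $\kappa>1/n$ in exactly three cases: $n=2$ and $\gamma\le4$; $N=0$ and $\gamma\le4$; $N=1$ and $\gamma=0$. Bayraktar and Munk treated the case $n=2$, $N=1$, $\gamma=0$.

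## 1. Introduction

Consider a race with $n$ possible winners. The house collects all stakes, keeps a fraction $1-\kappa$, and divides the rest among those who backed the winner. A unit stake on a winning Outcome $i$ therefore returns
$$\kappa\cdot\frac{\text{Money in the Whole Pool}}{\text{Money on Outcome } i}.$$
A small bettor takes this ratio as given, while a betting syndicate knows that its own stakes move it.

Bayraktar and Munk [1] model the small bettors as a continuum of *diffuse* players and the syndicate as an *atomic* player. They assume two outcomes, one atomic player, risk neutrality, and a continuous positive density of beliefs. Their main theorem says that a pure-strategy equilibrium exists exactly when $\kappa>1/2$, and that it is then unique. They suspect that further atomic players would destroy uniqueness.

How far does the theorem extend? We allow any number of outcomes and atomic players, and give each player her own smooth concave utility. We keep the budget constraints, and we assume that the diffuse beliefs have a density and full support. An equilibrium with money on every outcome then exists exactly when $\kappa>1/n$.

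Our main results concern uniqueness. The table gives the largest bound on relative risk aversion that guarantees uniqueness for all $\kappa>1/n$.

| | $N=0$ | $N=1$ | $N\ge2$ |
|---|---|---|---|
| $n=2$ | $4$ | $4$ | $4$ |
| $n\ge3$ | $4$ | $0$ | uniqueness can fail even under risk neutrality |

For two outcomes we also find the exact bound $\Gamma(\kappa)\ge4$ at each fixed $\kappa$. It does not depend on $N$. In particular, adding atomic players to the game of [1] never destroys uniqueness. With three or more outcomes, uniqueness survives if there is one atomic player and everyone is risk-neutral. It can be lost through a second atomic player, or through arbitrarily little risk aversion in the crowd.

Section 2 discusses earlier work, and Section 3 sets up the game. Section 4 states the results. Section 5 constructs the games with several equilibria. The proof of existence and uniqueness is in Appendix A.

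## 2. Related Literature

Eisenberg and Gale [5] proved that the odds are unique for risk-neutral price takers who stake their whole budgets. Isaacs [8] solved the problem of one risk-neutral bettor who moves the odds against fixed opposing stakes. Watanabe [13] studied two outcomes with a continuum of risk-neutral bettors and a house take. Chiappori, Salanié, Salanié and Gandhi [2] allow very general risk preferences among price takers, with identification as their aim. The closest result to ours is [1, Theorem 4.3].

The number $4$ comes from demand theory. Mitjushin and Polterovich [10], and independently Milleron, used it as a curvature bound for the law of demand. Quah [11] showed that it suffices for relative risk aversion to vary by at most $4$. Toda and Walsh [12] survey the consequences for competitive equilibrium. Our uniqueness result for $N=0$ adapts this argument to a market with a take and no short sales, and we claim no new idea for it. These results concern price takers, and the table shows that their conclusion carries over to atomic players only when $n=2$.

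We borrow three further ideas. Comparing equilibria through the players' shares of an aggregate is the method of Cornes and Hartley [3]. Seeding each pool with a vanishing amount is a standard device in market games [4]. Finally, two players with fixed budgets and different valuations can have several equilibria in a proportional allocation, or lottery Blotto, game [6, 9]; see Ghosh [7] for recent results. Example 5.4 embeds this phenomenon in a pool whose size and crowd are endogenous.

## 3. Model Details

Fix $n\ge2$, $N\ge0$ and $\kappa\in(0,1)$, and put $\delta=1-\kappa$. Let $\Delta$ be the probability simplex in $\mathbb R^n$, with relative interior $\Delta^\circ$ and vertices $\mathbf e_i$. For $x\ge0$ write $|x|=\sum_ix_i$, and let $B=\{x\ge0:|x|\le1\}$.

A *utility* is a function $u\in C^2(0,\infty)$ with $u'>0\ge u''$. Its argument is final wealth divided by initial wealth. Its *relative risk aversion* is
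$$\rho(c)=-cu''(c)/u'(c).$$
We extend $u$ and $u'$ to $0$ by their limits, which may be infinite. Terms carrying probability zero are omitted from all expectations.

**Definition 3.1.** A *crowd* consists of a $\sigma$-finite measure space $(\Theta,\nu)$ of classes, utilities $u_\theta$ with $u_\theta(c)$ measurable in $\theta$, and a finite measure $\mu$ on $\Theta\times\Delta$. We require that $\mu$ have a density with respect to $\nu\otimes\mathrm{Leb}$, and that $\mu(\Theta\times O)>0$ for every nonempty open $O\subset\Delta$. The crowd is *simple* if there are finitely many classes and each has a continuous, everywhere positive density on $\Delta$.

A diffuse player of *type* $(\theta,p)$ has utility $u_\theta$ and belief $p$, and $\mu$ is the distribution of wealth over types. Atomic player $k\in\{1,\dots,N\}$ has a utility, a belief $q^k\in\Delta$ and wealth $w_k>0$.

A *profile* consists of a measurable map $f:\Theta\times\Delta\to B$ and stakes $a^k\in w_kB$. It determines
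$$d=\int f\,d\mu,\qquad X=d+\sum_ka^k,\qquad T=|X|,\qquad P=X/T,\qquad \pi=P/\kappa .$$
We call $P$ the vector of *implied probabilities*. A ticket paying $1$ on Outcome $i$ costs $\pi_i$. A player who stakes the fractions $f\in B$ of her wealth has, per unit of wealth, cash, tickets and final wealth
$$c_0=1-|f|,\qquad z_i=f_i/\pi_i,\qquad c_i=c_0+z_i .$$
A zero stake receives nothing. We write $c=(c_1,\dots,c_n)$. With belief $p$, her objective is $\sum_ip_iu(c_i)$.

**Definition 3.2.** A profile is an *equilibrium* if

1. $X_i>0$ for every $i$;
2. almost every diffuse player maximizes her objective with $P$ held fixed;
3. every atomic player maximizes her objective, given the other stakes and accounting for her effect on $P$.

It is *unique* if every equilibrium has the same atomic stakes and, $\mu$-almost everywhere, the same $f$.

The first condition reflects that an outcome with no backers would offer infinite odds. In [1] only $T>0$ is required, but Step 1 of the proof there shows that both outcomes are backed. So in that setting the two definitions agree, up to null sets of diffuse players.

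Let $s_i=a_i/X_i$ be an atomic player's *share* of the money on Outcome $i$. Her final wealth is $wc_j=w-|a|+\kappa Ts_j$. Whenever all $X_j$ are positive, this gives
$$w\,\frac{\partial c_j}{\partial a_i}=\kappa s_j-1+\mathbf 1_{\{i=j\}}\frac{\kappa(1-s_i)}{P_i}.\tag{3.1}$$
For a diffuse player, $\partial c_j/\partial f_i$ is the same expression with $s=0$.

## 4. Theoretical Results

We first describe the best responses of the two kinds of player.

**Proposition 4.1.** *Let $P\in\Delta^\circ$.*

*(i) Every type has an optimal stake, and for $\mu$-almost every type it is unique. The resulting aggregate $d(P)$ is continuous on $\Delta^\circ$.*

*(ii) For $p\in\Delta^\circ$, a stake $f$ is optimal if and only if all $u'(c_i)$ are finite and the numbers $\phi_i(c)=p_iu'(c_i)/\sum_jp_ju'(c_j)c_j$ satisfy*
$$\phi_i\le\pi_i\ \text{ with equality if } f_i>0,\qquad \sum_i\phi_i\le1\ \text{ with equality if } c_0>0.\tag{4.1}$$

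*(iii) If $P_i<\kappa$, then $d_i(P)>0$.*

*Proof.* (i) The objective is continuous in $(f,P)$, with values in $[-\infty,\infty)$, so a maximizer exists. If all $f_i$ were positive, replacing $f$ by $f-\varepsilon P$ would raise every $c_i$ by $\delta\varepsilon$. Hence a maximizer has $c_0=\min_ic_i$, and it is determined by $c$.

For fixed $u$, the optimal value is a finite, convex, positively homogeneous function of $p\in(0,\infty)^n$. It is therefore differentiable at almost every $p\in\Delta$. For each maximizer, $(u(c_i))_i$ is a subgradient, so the maximizer is unique at such $p$. The measurable maximum theorem, applied to the exponential of the objective, shows that the set of maximizers depends measurably on the type and has a measurable selection. Fubini's theorem then gives uniqueness $\mu$-almost everywhere. Limits of maximizers are maximizers, so $d$ is continuous by dominated convergence.

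(ii) If some $u'(c_i)$ is infinite, a small move toward cash is an improvement. Otherwise, (4.1) is the Kuhn–Tucker system of the concave problem in $(c_0,z)\ge0$ with $c_0+\pi\cdot z=1$. Complementary slackness identifies its multiplier as $\sum_jp_ju'(c_j)c_j$.

(iii) For $p\in\Delta^\circ$ near $\mathbf e_i$, the ratio $p_i/\pi_i$ exceeds $1$ and every other $p_j/\pi_j$. Suppose such a player has $f_i=0$. Then $u'(c_i)\ge u'(c_j)$ for all $j$, so $\phi_i/\pi_i$ exceeds $\sum_j\phi_j$ and every other $\phi_j/\pi_j$. By (4.1), $f=0$ and $c_0=0$, which is impossible. ∎

An atomic player's objective need not be concave in her stakes. It is concave, however, in the pool size and implied probabilities that they produce.

**Proposition 4.2.** *Suppose that the other players stake $Y\in(0,\infty)^n$ in total. An atomic player with belief $q$ and wealth $w$ has a unique best response, which is continuous in $Y$. If she is risk-neutral, put*
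$$D_i=\frac{\kappa q_i(1-s_i)}{P_i}+\kappa\, q\cdot s-1 .$$
*Then $a\in wB$ is her best response if and only if there is $\lambda\ge0$ such that*
$$D_i\le\lambda\ \text{ with equality if } a_i>0,\qquad \lambda=0\ \text{ if } |a|<w.\tag{4.2}$$

*Proof.* The formula $a=TP-Y$ is a smooth bijection onto $wB$ from the convex set
$$\{(T,P)\in\mathbb R\times\Delta^\circ:\ Y_i/P_i\le T\le|Y|+w\ \text{ for all } i\}.$$
In these variables,
$$wc_i=w+|Y|-\delta T-\kappa Y_i/P_i .$$
Thus the objective is concave. A maximizer exists by compactness and has finite value. Taking midpoints shows that two maximizers have the same $P_i$ whenever $q_i>0$. They then have the same $T$, because $\delta>0$, and hence the same $a_i$ for these $i$. If $q_i=0$, then (3.1) forces $a_i=0$. This proves uniqueness. Continuity follows because limits of maximizers are maximizers.

By (3.1), $D$ is the gradient of expected profit, so (4.2) is necessary. Suppose that (4.2) holds but some $a'$ is better. The segment from $a$ to $a'$ in the variables $(T,P)$ is a smooth curve in $wB$. By concavity, expected profit has a positive initial derivative along it. This contradicts (4.2). ∎

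We can now state the main theorem. For $\kappa\in(1/2,1)$, recall that
$$\Gamma(\kappa)=\frac{\kappa^2}{2\kappa-1}\min\Big\{4,\frac{\kappa}{\delta^2}\Big\}.$$

**Theorem 4.3.** *An equilibrium exists if and only if $\kappa>1/n$. When it exists, it is unique in each of the following cases:*

*(a) $n=2$, $N$ is arbitrary, and every player has $\rho\le\Gamma(\kappa)$;*

*(b) $n=2$ or $N=0$, and every player has $\rho(x)-\rho(y)\le4$ for all $x,y>0$;*

*(c) $n$ is arbitrary, $N=1$, and every player is risk-neutral.*

Each case contains the theorem of [1]. Case (b) includes any mixture of risk-neutral, logarithmic and power utilities, however large their coefficients. At a take of $20\%$, the bound in (a) is $64/15$. It tends to $4$ as $\kappa\uparrow1$ and to infinity as $\kappa\downarrow1/2$.

The proof is in Appendix A, but we explain here where $\Gamma$ comes from. An outcome with implied probability $y\in(0,\kappa)$ has net odds $b(y)=\kappa/y-1$. When these improve, a risk-averse player may reduce her stake. If $\rho\le\gamma$, the elasticity of this reduction is at most
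$$\chi_\gamma(y)=\Big(1-\frac{\kappa}{\gamma(\kappa-y)}\Big)^+.$$
The key point is that an atomic player obeys the same bound unless her share rises. As a result, the logarithm of the pool size $T$ supported by an outcome's backers grows, as $y$ falls, at a rate of at least
$$H_\gamma(y)=\frac1y-\frac{\kappa\chi_\gamma(y)}{y(\kappa-y)}=\min\Big\{\frac1y,\ \frac{\kappa^2}{\gamma y(\kappa-y)^2}-\frac1{\kappa-y}\Big\}.\tag{4.3}$$
In equilibrium both outcomes must support the same $T$, which leads to the following inequality.

**Lemma 4.4.** *Let $\kappa>1/2$ and $\gamma>0$. Then $H_\gamma(y)+H_\gamma(1-y)\ge0$ for all $y\in(\delta,\kappa)$ if and only if $\gamma\le\Gamma(\kappa)$.*

*Proof.* By (4.3), the sum is a minimum of four expressions. One is always positive, and two are exchanged by $y\mapsto1-y$. So the condition says that $\gamma\le g_1$ and $\gamma\le g_2$ on $(\delta,\kappa)$, where
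$$g_1(y)=\frac{\kappa^2(1-y)}{\delta y(\kappa-y)},\qquad g_2(y)=\frac{\kappa^2}{2\kappa-1}\Big[\frac{y-\delta}{y(\kappa-y)}+\frac{\kappa-y}{(1-y)(y-\delta)}\Big].$$
The bracket is at least $2/\sqrt{y(1-y)}\ge4$, with equality at $y=1/2$. Hence $\inf g_2=4\kappa^2/(2\kappa-1)$.

Put $v=1-y\in(\delta,\kappa)$ and $h=\sqrt\delta$. Then $y(\kappa-y)/(1-y)=1+\delta-v-\delta/v$, which increases up to $v=h$ and decreases afterwards. As $v\uparrow\kappa$, $g_1$ tends to $\kappa^3/(\delta^2(2\kappa-1))$. If $\kappa\le h$, this limit is $\inf g_1$, and we are done.

If $\kappa>h$, then $h^2+h<1$, so $h<0.62$. Now $\inf g_1=\kappa^2/(h^2(1-h)^2)$. This is at least $\inf g_2$ provided $4h^2(1-h)^2+2h^2\le1$. The left side has derivative $4h(3-6h+4h^2)>0$ and is below $0.991$ at $h=0.62$. So both $\inf g_1$ and the limit above are at least $\inf g_2$, which therefore equals $\Gamma(\kappa)$. ∎

The next theorem, proved in Section 5, shows that the restrictions in Theorem 4.3 are needed.

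**Theorem 4.5.** *In each case below, there is a game with a simple crowd, in which every player has $\rho\le\gamma$, that has two equilibria with different implied probabilities:*

*(a) $n=2$, $N\ge0$, $\kappa>1/2$ and $\gamma>\Gamma(\kappa)$;*

*(b) $n\ge3$, $N\ge0$, $\kappa=4/5$ and $\gamma>4$;*

*(c) $n\ge3$, $N\ge1$, $\kappa=4/5$ and $\gamma>0$;*

*(d) $n\ge3$, $N\ge2$, $\kappa=4/5$ and $\gamma=0$.*

**Corollary 4.6.** *Fix $n\ge2$, $N\ge0$ and $\gamma\ge0$. Every game with $\kappa>1/n$ in which all players have $\rho\le\gamma$ has a unique equilibrium if and only if*
$$(n=2\text{ and }\gamma\le4),\quad\text{or}\quad(N=0\text{ and }\gamma\le4),\quad\text{or}\quad(N=1\text{ and }\gamma=0).$$

*Proof.* Sufficiency is Theorem 4.3(b) and (c). Theorem 4.5 covers every other triple, since $\Gamma(\kappa)\to4$ as $\kappa\uparrow1$. ∎

For $n\ge3$, we do not determine the threshold at each individual $\kappa$.

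Our last result returns to the question that motivated [1]. In the first three numerical examples there, the atomic player's entry never lowers the house's revenue at a given take. This holds much more generally.

**Corollary 4.7.** *Let $n=2$, and fix $\kappa>1/2$, the crowd and any number of atomic players. Add one more atomic player. If every player's relative risk aversion varies by at most $4$, the equilibrium revenue $\delta T$ does not fall. It rises strictly if the newcomer bets.*

*Proof.* Let primes denote the equilibrium after entry. If $P'\ne P$, apply (A.5) below to the outcome whose implied probability falls. Here $H=0$, so $T'>T$.

If $P'=P$ and $T'\le T$, the last paragraph of Step 5 shows that neither the crowd nor any incumbent has a smaller share after entry. Their shares summed to one before. Hence the newcomer bets nothing and $T'=T$. ∎

## 5. Examples

We now prove Theorem 4.5. In each example we prescribe two profiles and then find one crowd that supplies the required diffuse stakes in both.

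**Lemma 5.1.** *Let $P,P'\in\Delta^\circ$ have all coordinates below $\kappa$, with $P_i\ne P_i'$ for all $i$ and $\sum_i\min(P_i,P_i')>\kappa$. Take finitely many (possibly no) utilities $u_l$, beliefs $p^l\in\Delta^\circ$ and masses $M_l\ge0$. Suppose that each type $(u_l,p^l)$ has unique optimal stakes $f^l$ at $P$ and $f'^l$ at $P'$. Let $d,d'$ be vectors whose residuals*
$$R=d-\sum_lM_lf^l,\qquad R'=d'-\sum_lM_lf'^l$$
*satisfy*
$$R_i>0,\qquad R_i'>0,\qquad (R_i'-R_i)(P_i'-P_i)<0\qquad\text{for all } i.\tag{5.1}$$
*Then some simple crowd, whose utilities are the $u_l$ and the linear one, has $d(P)=d$ and $d(P')=d'$.*

*Proof.* The pairs $(d(P),d(P'))$ produced by such crowds form a convex cone $C\subset\mathbb R^{2n}$. Consider a type with one of these utilities, an interior belief, and unique optimal stakes $f,f'$ at $P,P'$. Nearby beliefs have nearby optimal stakes. Concentrating the densities near this type therefore shows that $(f,f')\in\overline C$.

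A risk-neutral type with belief near $\mathbf e_i$ gives $(\mathbf e_i,\mathbf e_i)$. If $P_i'<P_i$, the hypotheses provide an interior belief with $\pi_i'<p_i<\pi_i$ and $p_j<\min(\pi_j,\pi_j')$ for $j\ne i$. This risk-neutral type gives $(0,\mathbf e_i)$. If $P_i'>P_i$, we obtain $(\mathbf e_i,0)$ in the same way.

These vectors generate every pair satisfying (5.1), which is an open condition. Thus $(d,d')$ is interior to $\overline C$. A convex set has the same interior as its closure, so $(d,d')\in C$. ∎

Under these hypotheses there is also a belief $q$ with $\kappa q_i\le\min(P_i,P_i')$ for all $i$. By (4.2), a risk-neutral atomic player with this belief abstains at both $P$ and $P'$. We can add any number of such players, so it suffices to treat the smallest $N$ in each case.

**Example 5.2 (too much risk aversion).** Let $N=0$. In cases (a) and (b) of Theorem 4.5, there is $P\in\Delta^\circ$ with all $P_i<\kappa$ and
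$$H_\gamma(P_1)+H_\gamma(P_2)<0 .$$
In case (a), this is Lemma 4.4. In case (b), take $P_1=P_2=\kappa/2$ and divide the rest equally. Then $H_\gamma(\kappa/2)\le(8/\gamma-2)/\kappa<0$.

Relabel so that $H_\gamma(P_1)<0$. Choose $\beta>0$ with $H_\gamma(P_2)<\beta<-H_\gamma(P_1)$. Next choose $v$ with $\sum_iv_i=0$, $v_1=1$ and $v_j<0$ for $j\ge2$. If $v$ is close enough to $\mathbf e_1-\mathbf e_2$, then
$$v_i\big(\beta+H_\gamma(P_i)v_i\big)<0\qquad\text{for all } i.\tag{5.2}$$

For each $i$, we construct a type whose unique optimum near $P$ backs only Outcome $i$. Her stake $t_i(y)$ will be a differentiable function of that outcome's implied probability, with $\eta_i=(\log t_i)'(P_i)$ as close as we wish to $1/P_i-H_\gamma(P_i)$. If $\chi_\gamma(P_i)=0$, a risk-neutral type with belief near $\mathbf e_i$ will do.

Otherwise, write $b=b(P_i)$ and fix $t<1$ near $1$. Choose a continuous $\rho:(0,\infty)\to(0,\gamma]$ with $\rho(1+bt)=\gamma$ and $\rho(1-t)=\gamma(1-t)^2$. Let $u'(x)=\exp(-\int_1^x\rho(\xi)\,d\xi/\xi)$, and define $p\in\Delta^\circ$ by
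$$p_i\,b\,u'(1+bt)=(1-p_i)u'(1-t),\qquad p_j=\frac{(1-p_i)P_j}{1-P_i}\quad(j\ne i).$$
At the stake $t\mathbf e_i$ we have $\phi_i=\pi_i$ and $\sum_j\phi_j=1$. For $j\ne i$ we have $\phi_j=(1-\pi_i)P_j/(1-P_i)<\pi_j$. So this stake is optimal by (4.1). It is the only optimum, since $u$ is strictly concave and $c$ determines an optimal stake.

The strict inequalities persist near $P$. The implicit function theorem then gives
$$\frac{d\log t_i}{d\log b}=-\frac{\alpha-1}{\alpha+\gamma t(1-t)},\qquad\alpha=\frac{\gamma bt}{1+bt}.$$
As $t\uparrow1$, this tends to $-\chi_\gamma(P_i)$. Since $d\log b/dy=-\kappa/(y(\kappa-y))$, the number $\eta_i$ has the required limit.

Now put $d=P$, $P'=P+\varepsilon v$ and $d'=(1+\varepsilon\beta)P'$. Give type $i$ the mass $(1-\zeta)P_i/t_i(P_i)$, where $\zeta>0$ is small. Then $R_i=\zeta P_i$ and
$$R_i'-R_i=\varepsilon P_i\Big[\beta+\Big(\frac1{P_i}-(1-\zeta)\eta_i\Big)v_i\Big]+o(\varepsilon).$$
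By (5.2), we can fix the types and $\zeta$ so that each bracket has the sign opposite to $v_i$. For small $\varepsilon>0$, Lemma 5.1 applies. As $d$ and $d'$ are proportional to $P$ and $P'$, both give equilibria. This proves (a) and (b).

**Example 5.3 (one high roller and a slightly cautious crowd).** Let $n\ge3$, $\kappa=4/5$ and $\gamma>0$. For $x$ near $1/4$, put
$$P(x)=\Big(x,\ x,\ \frac{1-2x}{n-2},\dots,\frac{1-2x}{n-2}\Big),\qquad\sigma(x)=\frac{x}{2(1-2x)}.$$
The atomic player is risk-neutral, with $w=2$ and $q=(\frac12,\frac12,0,\dots,0)$. Give her the share $1-\sigma(x)$ on Outcomes 1 and 2, and nothing elsewhere. At $P(x)$ we get $D_1=D_2=0$ and $D_j<0$ for $j\ge3$. So she is best responding for every pool size $T\le2$. The crowd must supply
$$(d_i/P_i)_i=T\big(\sigma(x),\sigma(x),1,\dots,1\big).$$
We take $P=P(1/4)$ with $T=1$, and $P'=P(1/4+\varepsilon)$ with $T'=2$.

Let $\psi(x)=(P(x)-\delta\mathbf e_2)/\kappa\in\Delta^\circ$. Consider a type with $u'(c)=c^{-\gamma}$ and belief $p=\psi(1/4)$. For $x\ge1/4$, define
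$$c_i=K\big(p_i/\psi_i(x)\big)^{1/\gamma},$$
where $K$ is chosen so that $\psi(x)\cdot c=1$. The smallest coordinate is $c_2$. Cash $c_2$ and tickets $z_i=c_i-c_2$ cost exactly $1$ at $P(x)$, and $\phi(c)=\psi(x)$. By (4.1) and strict concavity, this is her unique optimum. She abstains at $P$, while at $P'$ she holds
$$z=\frac\varepsilon\gamma\,(16,0,24,\dots,24)+O(\varepsilon^2).$$

Take this type and its mirror image under the exchange of Outcomes 1 and 2, each with mass $3\kappa\gamma/(160\varepsilon)$. Since $f_i/P_i=z_i/\kappa$, the residuals satisfy
$$\Big(\frac{R_i}{P_i}\Big)_i=\Big(\frac14,\frac14,1,\dots,1\Big),\qquad\Big(\frac{R_i'}{P_i'}\Big)_i=\Big(\frac15,\frac15,\frac{11}{10},\dots,\frac{11}{10}\Big)+O(\varepsilon).$$
So (5.1) holds for small $\varepsilon>0$, which proves (c). The two equilibria have almost the same odds, yet one pool is twice as large as the other.

**Example 5.4 (two high rollers).** Let $n\ge3$ and $\kappa=4/5$, with everyone risk-neutral. Both atomic players have wealth $63$. Their beliefs are $(\frac89,\frac19,0,\dots,0)$ and $(\frac19,\frac89,0,\dots,0)$. For small $\varepsilon\ge0$, consider
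$$a^1=63\,\mathbf e_1,\qquad a^2=(22-30\varepsilon)\mathbf e_1+(41+30\varepsilon)\mathbf e_2,$$
$$d=\Big(1+96\varepsilon,\ 2+3\varepsilon,\ \frac{387+\varepsilon}{n-2},\dots,\frac{387+\varepsilon}{n-2}\Big).$$
Then $X_1=2X_2$ and $T=516+100\varepsilon$. The stakes opposing Player 2 satisfy $Y_1=32Y_2$. Since $q_i(1-s_i)/P_i=Tq_iY_i/X_i^2$, she has $D_1=D_2$ for every $\varepsilon$.

At $\varepsilon=0$, the vectors $((1+D_i)/\kappa)_i$ of the two players are
$$\tfrac1{129}(268,256,84,\dots,84)\qquad\text{and}\qquad\tfrac1{129}(177,177,113,\dots,113).$$
Because $177/129>1/\kappa$, both players satisfy (4.2) with $\lambda>0$ for all small $\varepsilon$.

Let the first profile be the one with $\varepsilon=0$. It has $(P_1,P_2)=(\frac16,\frac1{12})$. For the second, take $\varepsilon>0$ and exchange both the two players and the first two outcomes. Then $P_1$ falls while $d_1$ rises, and $P_2$ rises while $d_2$ falls. For $j\ge3$, $P_j$ falls while $d_j$ rises.

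All implied probabilities are at most $3/4$, and $\sum_i\min(P_i,P_i')\to11/12>\kappa$ as $\varepsilon\downarrow0$. Lemma 5.1 applies with no additional types. This proves (d) and completes the proof of Theorem 4.5. ∎

## Appendix A. Proof of Theorem 4.3

**Step 1: In an equilibrium, $P_i<\kappa$ and $d_i>0$ for all $i$.**

Suppose that $P_i\ge\kappa$. By (3.1), an atomic player with $s_i>0$ gains in every outcome by slightly reducing $a_i$. A diffuse player who reduces $f_i$ loses nothing in Outcome $i$ and gains in all others, and almost every belief is interior. Hence $X_i=0$, a contradiction.

So all $P_i<\kappa$, which forces $\kappa>1/n$. Proposition 4.1(iii) gives $d_i>0$. In particular, all atomic shares are below $1$.

**Step 2: An equilibrium exists when $\kappa>1/n$.**

Let $W$ be the total mass of $\mu$, and fix $\varepsilon\in(0,1]$. Given $g\in[\varepsilon,\varepsilon+W]^n$ and $a^k\in w_kB$, put $X=g+\sum_ka^k$ and $P=X/|X|$. Map $g$ to $\varepsilon\mathbf 1+d(P)$, and map each $a^k$ to the best response to $X-a^k$. This map is continuous by Propositions 4.1 and 4.2. Brouwer's theorem gives a fixed point, at which
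$$X^\varepsilon=\varepsilon\mathbf 1+d(P^\varepsilon)+\sum_ka^{k,\varepsilon}.$$
Along some sequence $\varepsilon\downarrow0$, we have $P^\varepsilon\to P$ and $a^{k,\varepsilon}\to a^k$.

Suppose that $P_i=0$. We claim that every type with an interior belief has $|z^\varepsilon|\to\infty$. Otherwise her optimal wealth vectors converge along a subsequence to some $c$, whose expected utility is finite and at least $u(1)$. She could instead scale her cash and tickets by $1-\pi_i^\varepsilon$ and buy one more ticket on Outcome $i$. The resulting wealth tends to $c+\mathbf e_i$, which is strictly better. This contradiction proves the claim. But $\int|z^\varepsilon|\,d\mu\le n\kappa|X^\varepsilon|$ is bounded, contradicting Fatou's lemma.

Thus $P\in\Delta^\circ$, and $X^\varepsilon\to X=d(P)+\sum_ka^k=TP$. Some $P_i$ is at most $1/n<\kappa$, so $d_i(P)>0$. Hence $T>0$ and every $X_j>0$.

Passing to the limit, $a^k$ is at least as good as every deviation that leaves all $X_j$ positive. Step 1 used only such deviations, so all $d_j(P)$ are positive. Every deviation is therefore of this kind, and we have an equilibrium.

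**Step 3: Marginal conditions when $n=2$.**

In Steps 3–5 we ignore a null set of diffuse players. In equilibrium, $P_1,P_2\in(\delta,\kappa)$. Nobody backs both outcomes, since withdrawing a small multiple of $P$ leaves $P$ unchanged and raises her wealth in both.

Fix an outcome with implied probability $y$. Consider a player who assigns it probability $r$, stakes a fraction $t$ of her wealth on it, and has share $s$. For a diffuse player, $s=0$. With $b=b(y)$, define
$$m(y,s)=(1-s)b-\delta s,\qquad G(t,y,s)=r\,m(y,s)\,u'(1+bt)-(1-r)u'(1-t).$$
Then, in equilibrium,
$$G\ge0\ \text{ if } t>0,\qquad G\le0\ \text{ if } t<1.\tag{A.1}$$

If she does not back the other outcome, (A.1) is her first-order condition, by (3.1). If she does, then $t=s=0$. Her condition $G\ge0$ for the other outcome gives $(1-r)\,b(1-y)\ge r$, where $b(1-y)$ denotes its net odds. This says $\kappa r\le y-\delta$, and so
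$$G(0,y,0)=u'(1)(\kappa r/y-1)<0.\tag{A.2}$$
Thus (A.1) holds in this case too.

The inequality $G\ge0$ forces $r>0$ and $m\ge0$. Also $m$ is strictly decreasing in $s$, and $u'$ is nonincreasing. Hence, if $G(t_2,y,s_2)\ge0$, $t_1\le t_2$ and $s_1\le s_2$, then
$$G(t_1,y,s_1)\ge G(t_2,y,s_2),\quad\text{strictly if } s_1<s_2.\tag{A.3}$$

**Step 4: Comparison of two equilibria when $n=2$.**

Let $\chi:(\delta,\kappa)\to[0,1]$ be continuous. Assume that, for every player, every $y$ and every $t\in(0,1)$,
$$(1-\chi(y))\,\rho(1+bt)\frac{bt}{1+bt}-\chi(y)\,\rho(1-t)\frac t{1-t}\le1,\qquad b=b(y).\tag{A.4}$$
Put $\eta(y)=\kappa\chi(y)/(y(\kappa-y))$ and $H(y)=1/y-\eta(y)$. Suppose that an outcome has implied probability $x$ in one equilibrium and $x'<x$ in another, which we mark with primes. We show that
$$\log\frac{T'}T>\int_{x'}^xH(y)\,dy.\tag{A.5}$$
The proof also allows the primed game to contain additional atomic players.

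Let $\Lambda=\exp(-\int_{x'}^x\eta)$. We first claim that each player satisfies
$$s'\le s\quad\Longrightarrow\quad t'\ge\Lambda t.\tag{A.6}$$
We may assume that $t>0$, so $G(t,x,s)\ge0$. The main task is to show that
$$G(\Lambda t,x',s)\ge0,\quad\text{strictly if } s>0.\tag{A.7}$$
If $r=1$, this follows from $m(x',s)>m(x,s)\ge0$.

If $r<1$, then $m(x,s)>0$ and $u'(1-t)<\infty$. For $y\in[x',x]$, put $\tau(y)=t\exp(-\int_y^x\eta)$ and
$$L=\log m(y,s)+\log u'(1+b\tau)-\log u'(1-\tau).$$
This function is finite and continuous. The sign of $G(\tau,y,s)$ is that of $L-\log((1-r)/r)$. Use the parameter $\ell=\log b(y)$, which increases as $y$ falls. Then $d\log\tau/d\ell=-\chi$. Where $\tau<1$, (A.4) gives
$$\frac{dL}{d\ell}=\frac{(1-s)b}{m}-(1-\chi)\rho(1+b\tau)\frac{b\tau}{1+b\tau}+\chi\,\rho(1-\tau)\frac\tau{1-\tau}\ \ge\ \frac{\delta s}m .$$
There may be an initial interval on which $\tau\equiv1$. There $\chi=0$ and the last term is absent, so the same bound follows by letting $t\uparrow1$ in (A.4). Integrating proves (A.7).

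Now suppose that $s'\le s$ but $t'<\Lambda t$. An atomic player has $s>0$, so (A.3) and (A.7) give $G(t',x',s')>0$. This contradicts (A.1). For a diffuse player, they give $G(\cdot,x',0)\ge0$ on $[0,\Lambda t]$. By (A.2), she does not back the other outcome in the primed equilibrium. The stake $\Lambda t$ is then at least as good as $t'$, contradicting the uniqueness of her optimum. This proves (A.6).

Call the outcome $i$. The diffuse players with $x'<\kappa r<x$ have positive mass, and (A.1) gives $t=0<t'$ for them. Together with (A.6), this yields $d_i'>\Lambda d_i$.

Suppose that $X_i'\le\Lambda X_i$. Then the crowd's share $d_i/X_i$ rises strictly. By (A.6), no atomic share falls. This is impossible, as the shares sum to one in both equilibria. Hence $T'x'>\Lambda Tx$, which is (A.5).

**Step 5: Uniqueness when $n=2$.**

In case (a), take $\gamma=\Gamma(\kappa)$ and $\chi=\chi_\gamma$. Then $1-\chi\le(1+b)/(\gamma b)$, so (A.4) holds. Here $H=H_\gamma$, and Lemma 4.4 gives $H(y)+H(1-y)\ge0$.

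In case (b), take $\chi=b/(1+b)$, so that $H=0$. The left side of (A.4) is
$$\frac{bt}{1+b}\Big[\frac{\rho(1+bt)}{1+bt}-\frac{\rho(1-t)}{1-t}\Big]\le\frac{4bt}{(1+b)(1+bt)}\le\frac{4b}{(1+b)^2}\le1.$$

In either case, suppose that two equilibria have $P_1=x>x'=P_1'$. Apply (A.5) to Outcome 1, and then to Outcome 2 with the equilibria exchanged. Adding gives
$$0>\int_{x'}^x\big(H(y)+H(1-y)\big)\,dy\ge0,$$
a contradiction. So $P=P'$, and the diffuse stakes agree almost everywhere.

Label the equilibria so that $T'\ge T$. If an atomic player had $s'>s$ on some outcome, she would have $t'>t$. Then (A.1) and (A.3) would give $G(t,y,s)>G(t',y,s')\ge0$ with $t<1$, which is impossible. So no atomic share is larger in the equilibrium with the larger pool, and neither is the crowd's. Since shares sum to one, they all agree. Hence $T=T'$ and the atomic stakes coincide.

**Step 6: Uniqueness in case (b) when $N=0$.**

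This step follows the law-of-demand argument of [10, 11]. Fix a type with $p\in\Delta^\circ$. For $c\in(0,\infty)^n$ and $v\in\mathbb R^n$, put $\xi_i=v_i/c_i$ and $\rho_i=\rho(c_i)$. Let $E$ denote the average with weights $\phi_i(c)c_i$, which sum to one, and let $\bar\xi=E\xi$. Differentiation gives
$$-v\cdot D\phi(c)v=\bar\xi^{\,2}+E\big[\rho\,\xi(\xi-\bar\xi)\big].$$
Write $\rho_i=\rho_0+(\rho_i-\rho_0)$, where $\rho_0=\min_i\rho_i$. The constant part contributes $\rho_0\operatorname{Var}\xi\ge0$. The rest contributes at least $-\bar\xi^{\,2}$, since $0\le\rho_i-\rho_0\le4$ and $\xi_i(\xi_i-\bar\xi)\ge-\bar\xi^{\,2}/4$.

It follows that $(\phi(c')-\phi(c))\cdot(c'-c)\le0$, that is,
$$\phi(c')\cdot c+\phi(c)\cdot c'\ge2.$$
By continuity, this extends to nonzero boundary vectors when $u'(0)<\infty$.

Let $c,c'$ be her optima in two equilibria with $P\ne P'$. By (4.1),
$$\phi(c')\cdot c\le c_0+\pi'\cdot z=1+(\pi'-\pi)\cdot z,\qquad\phi(c)\cdot c'\le c_0'+\pi\cdot z'=1-(\pi'-\pi)\cdot z'.$$
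Hence $(\pi'-\pi)\cdot(z'-z)\le0$.

Choose $i$ with $\pi_i'<\pi_i$. Since $\pi_i<1<|\pi|$, a nonempty open set of beliefs satisfies $p_i>\pi_i'$ and $p_j<\pi_j$ for all $j$. By (4.1), such players abstain at $P$, while at $P'$ they do strictly better than abstaining. Their portfolio at $P'$ must therefore cost more than $1$ at $P$. For them, $(\pi'-\pi)\cdot(z'-z)<0$.

On the other hand, $\int z\,d\mu=\kappa T\mathbf 1$, $\int z'\,d\mu=\kappa T'\mathbf 1$ and $|\pi|=|\pi'|$. So the integral of $(\pi'-\pi)\cdot(z'-z)$ is zero, a contradiction. Thus $P=P'$, and Proposition 4.1(i) gives uniqueness.

**Step 7: Uniqueness in case (c).**

In an equilibrium, let $\sigma_i=1-s_i=d_i/(TP_i)$. With $\lambda$ as in (4.2), define $\alpha>0$ by $\kappa\alpha=1+\lambda-\kappa\,q\cdot s$. Then (4.2) says that $q_i\sigma_i\le\alpha P_i$, with equality if $\sigma_i<1$. Therefore
$$\sigma_i=\min\Big\{1,\frac{\alpha P_i}{q_i}\Big\},\qquad1+\lambda=\kappa\sum_i\max\{q_i,\alpha P_i\},\tag{A.8}$$
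where $\sigma_i=1$ if $q_i=0$. The second identity uses $q_is_i=(q_i-\alpha P_i)^+$.

Suppose that two equilibria have $P\ne P'$, labeled so that $T'\le T$. We show that the atomic player spends both weakly more and strictly less in the primed one.

Almost every diffuse player puts all her wealth on the option with the highest expected return. Cash returns $1$ and Outcome $j$ returns $\kappa p_j/P_j$. Let $i$ minimize $P_i'/P_i$. This ratio is below $1$, and the return on Outcome $i$ improves by the largest factor, so $d_i'\ge d_i$. Hence $\sigma_i'>\sigma_i$, and (A.8) gives $\alpha'P_i'>\alpha P_i$. By the choice of $i$,
$$\alpha'P_j'>\alpha P_j\quad\text{and so}\quad s_j'\le s_j\qquad\text{for every } j.$$
Since $\kappa<1\le1+\lambda$, (A.8) shows that $\alpha P_j>q_j$ for some $j$. Thus $\lambda'>\lambda\ge0$, and
$$|a'|=w\ge|a|.\tag{A.9}$$

Now let $J=\{j:P_j'<P_j\}$ and
$$h=\sum_{j\in J}(P_j-P_j')=\sum_{j\notin J}(P_j'-P_j)>0 .$$
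Returns rise on $J$ and do not rise elsewhere. So a diffuse player who backs an outcome in $J$ at $P$ also backs one in $J$ at $P'$. Hence $\sum_Jd_j'\ge\sum_Jd_j$, and
$$\sum_{j\in J}a_j'=\sum_{j\in J}(T'P_j'-d_j')\le\sum_{j\in J}a_j-Th .$$
Outside $J$, we use $s_j'\le s_j<1$ to get
$$\sum_{j\notin J}a_j'\le T\sum_{j\notin J}P_j's_j=\sum_{j\notin J}a_j+T\sum_{j\notin J}(P_j'-P_j)s_j<\sum_{j\notin J}a_j+Th .$$
Adding gives $|a'|<|a|$, which contradicts (A.9).

Thus $P=P'$. The diffuse stakes agree almost everywhere by Proposition 4.1, and then the atomic stakes agree by Proposition 4.2. ∎
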